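\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\smallskip\noindent\textit{\textbf{Proof.}}\ }{\hfill QED\par\medskip}

\begin{document}

\title{No ADAGIO in $\ell_1$: Improving on a Three-Dimensional Projection\\ Can Require Polynomial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A natural way to reduce the dimension of a dataset is to project it onto a few informative directions and then repair the error. B{\l}asiok and Tsourakakis \cite{BT} showed that in Euclidean space the repair is cheap: if an orthogonal projection has distortion $\delta$ on $n$ points, then $O(\eps^{-2}\log n)$ further coordinates bring the distortion down to $\eps\delta$. The known lower bounds for dimensionality reduction in $\ell_1$ do not exclude such a theorem there, because their hard instances come with no good low-dimensional projection.

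We show that the theorem fails in $\ell_1$, even for nonlinear maps that discard the projection. For all $\eps<1$ and $\delta\le1$, and all sufficiently large $n$, we construct $n$ points in $\ell_1$ whose projection onto three coordinates has distortion at most $\delta$, while distortion $\eps\delta$ in $\ell_1^k$ requires $k\ge n^{\alpha(\eps)}$. The exponent $\alpha(\eps)>0$ does not depend on $\delta$. A second construction gives $k\geq n^{1/2-O(\eps\log(1/\eps))}$ for small fixed $\eps$, and $k=\Omega(n)$ for $\eps\le c/\log n$. With two coordinates we obtain a polynomial bound whose exponent depends on $\delta$. With one coordinate and fixed $\eps$, a padding of length polylogarithmic in the aspect ratio suffices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data-aware dimensionality reduction rests on the premise that a dataset which is nearly low-dimensional is easier to embed than a worst-case one. The premise matters most in $\ell_1$. There the Johnson--Lindenstrauss (JL) lemma \cite{JL} has no counterpart \cite{BC}, so any embedding into few dimensions has to come from structure in the data.

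We say that a map $G$ on a finite set $T$ has \emph{distortion} $\eta$ if, after $G$ is multiplied by a suitable scalar,
\begin{equation}
\|p-q\|\le\|G(p)-G(q)\|\le(1+\eta)\|p-q\|\qquad\text{for all }p,q\in T.
\label{eq:dist}
\end{equation}
Thus an isometry has distortion $0$. For Euclidean data, the ADAGIO method of B{\l}asiok and Tsourakakis turns the premise into a theorem. (Their normalization of distortion differs from \eqref{eq:dist}, which affects only the implied constant.)

\begin{theorem}[Padding theorem {\cite[Theorem 2]{BT}}]
\label{thm:adagio}
Let $T$ be an $n$-point subset of Euclidean space, and let $P$ be an orthogonal projection of rank $s$ with $\|p-q\|_2\le(1+\delta)\|Pp-Pq\|_2$ on $T$. For every $0<\eps<1$, one can append $O(\eps^{-2}\log n)$ linear coordinates to $P$ and obtain a map of distortion $\eps\delta$.
\end{theorem}

We ask whether this guarantee can be carried over to $\ell_1$. From now on $\|\cdot\|$ is the $\ell_1$ norm, $0<\delta\le1$ and $0<\eps<1$. Call $T\subset\ell_1$ \emph{$(s,\delta)$-flat} if the projection $P$ onto its first $s$ coordinates satisfies
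\[
\|p-q\|\le(1+\delta)\|Pp-Pq\|\qquad\text{for all }p,q\in T.
\]
For $s=3$ and small $\delta$ this is a very strong assumption: three coordinates account for almost all of \emph{every} pairwise distance. How many dimensions does it take to halve the remaining error?

\spara{Contributions.} Our lower bounds hold for arbitrary maps into $\ell_1^k$. The maps need not be linear and need not extend $P$.

\begin{itemize}
\item \emph{Every constant-factor improvement can cost polynomial dimension.} For all $\eps,\delta$ and all sufficiently large $n$, some $(3,\delta)$-flat set of $n$ points needs $n^{\alpha(\eps)}$ dimensions for distortion $\eps\delta$. Here $\alpha(\eps)>0$ is independent of $\delta$. For instance, three dimensions give distortion $\delta$, while $0.99\delta$ requires $n^{\Omega(1)}$. For $(2,\delta)$-flat sets we obtain $n^{\delta^2\alpha(\eps)}$ (Theorem~\ref{thm:threshold}).

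\item \emph{A large improvement can cost almost the ambient dimension.} For every power of two $N$, some $(3,\delta)$-flat set of $O(N^2)$ points in $\ell_1^{N+3}$ needs $N^{1-O(\eps\log(1/\eps))}$ dimensions for every $\eps\le10^{-3}$, uniformly in $\delta$ (Theorem~\ref{thm:ambient}).

\item \emph{A logarithmic improvement can cost linear dimension.} For $\eps=1/(500\log_2n)$, some $(3,\delta)$-flat set of $n$ points needs $\Omega(n)$ dimensions (Theorem~\ref{thm:linear}). This is optimal up to a factor $O(\delta^{-2}\log^2n)$. In Euclidean space the same task takes $O(\log^3n)$ dimensions.

\item \emph{One coordinate is different.} For fixed $\eps$, the projection of a $(1,\delta)$-flat set of aspect ratio $\Delta$ can be padded to distortion $\eps\delta$ with $\mathrm{polylog}(\Delta)$ coordinates (Theorem~\ref{thm:line}). All our hard instances have aspect ratio $O(n)$, so among sets of polynomial aspect ratio the polynomial lower bounds begin exactly at $s=2$.
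\end{itemize}

\spara{Roadmap.} Earlier results are discussed in Section~\ref{sec:related}. The two constructions and the lower bounds are in Section~\ref{sec:constructions}, and the upper bound is in Section~\ref{sec:line}. Section~\ref{sec:concl} lists open problems.

\section{Related Work}
\label{sec:related}

\spara{Euclidean embeddings.} The JL lemma gives distortion $\eta$ in $O(\eta^{-2}\log n)$ dimensions. Larsen and Nelson \cite{LN17} proved that this is optimal for nonlinear maps in a wide range of $\eta$; see Jain \cite{Jain} for the remaining range. NuMax \cite{NuMax} and ADAGIO \cite{BT} go below this dimension on structured data.

\spara{Dimensionality reduction in $\ell_1$.} Newman and Rabinovich \cite{NR} showed that every $n$-point subset of $\ell_1$ embeds with distortion $\eta\le 1$ in $O(n/\eta^2)$ dimensions. Brinkman and Charikar \cite{BC} used diamond graphs to show that preserving distances within a factor $D$ can require $n^{\Omega(1/D^2)}$ dimensions, and Lee and Naor \cite{LeeNaor} gave a short proof. Andoni, Charikar, Neiman and Nguyen \cite{ACNN} obtained $n^{1-O(1/\log(1/\eta))}$ for small distortion $\eta$. None of these results concerns sets that are already well approximated in bounded dimension. Indeed, the diamond graphs remain hard for every constant $D$.

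\spara{Low intrinsic dimension.} The closest earlier result is due to Lee, Mendel and Naor \cite{LMN}, who extended the Brinkman--Charikar bound to sets of bounded doubling constant. There are also obstructions for doubling subsets of $\ell_p$ with $p>2$ \cite{BGN}, and of Hilbert space \cite{OpenAI}. These examples have no bounded-distortion embedding in bounded dimension at all. Flatness is much more restrictive than doubling, since it supplies such an embedding. To our knowledge, no polynomial lower bound was known for subsets of $\ell_1$ that embed with bounded distortion in bounded dimension.

\spara{Techniques.} We borrow three ideas. The first is Regev's \cite{Regev}: the image of an edge is read as a probability distribution on coordinates, and the chain rule for entropy adds up the information gained at different scales. The second, due to Lee and Raghavendra \cite{LR} and to Cheeger and Kleiner \cite{CK}, is that a map into $L_1$ which nearly preserves geodesics consists mostly of monotone cuts. The third is the exchange of two blocks of coordinates, which underlies the binary labeling of the diamond graph in \cite{ACNN,Regev}.

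The new difficulty is that the hard part of a flat metric is only a $\delta$ fraction of the whole, and an embedding may mix it with the easy part. A direct entropy argument then gives an exponent that vanishes with $\delta$. We avoid this loss by letting the hard part depend on $x+y$, where $x$ and $y$ are two of the projected coordinates. Only the hard part varies in both directions, and this identifies it inside any embedding.

\section{Proposed Constructions}
\label{sec:constructions}

Let $B\subset\ell_1^s$ be finite and let $F:B\to\ell_1$ be $1$-Lipschitz. The graph $\{(p,\delta F(p)):p\in B\}$ is $(s,\delta)$-flat, and every flat set has this form. We identify the graph with $B$, equipped with the metric
\[
\rho(p,q)=\|p-q\|+\delta\|F(p)-F(q)\|.
\]
Throughout this section $\eta=\eps\delta$, and $G:B\to\ell_1^k$ satisfies
\begin{equation}
\rho(p,q)\le\|G(p)-G(q)\|\le(1+\eta)\rho(p,q).
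\label{eq:G}
\end{equation}
In our examples $B$ contains the origin and its last coordinate is nonnegative. We may therefore add the points $(0,\dots,0,-j)$, $j=1,2,\dots$, with $F$-value $F(0)$, and $F$ stays $1$-Lipschitz. Hence it is enough to construct examples with \emph{at most} $n$ points. In this section $[a,b)$ denotes $\{a,\dots,b-1\}$.

\subsection{Cuts and entropy}

A \emph{cut} of $G$ is a pair $(i,\theta)\in\{1,\dots,k\}\times\R$. It divides $B$ into the sides $\{G_i>\theta\}$ and $\{G_i\le\theta\}$, and we call $i$ its coordinate. Under the product of counting measure and Lebesgue measure, the cuts that separate $p$ from $q$ have measure $\|G(p)-G(q)\|$. A cut \emph{breaks} a triple $(p,q,r)$ if it separates $q$ from both $p$ and $r$. So if a cut separates $p$ from $q$ and does not break $(p,q,r)$, then $r$ lies on the side of $q$. A triple is \emph{geodesic} for a metric $d$ if $d(p,q)+d(q,r)=d(p,r)$.

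\begin{lemma}
\label{lem:cuts}
(a) Suppose that $d(p,q)\le\|G(p)-G(q)\|\le(1+\beta)d(p,q)$ for all $p,q$. Then the cuts that break a given $d$-geodesic triple $(p,q,r)$ have measure at most $\beta d(p,r)/2$.

(b) Two cuts that split the same four points into two pairs in different ways have different coordinates.
\end{lemma}

\begin{proof}
For any triple, the cuts that break it have measure
\begin{equation}
\tfrac12\big(\|G(p)-G(q)\|+\|G(q)-G(r)\|-\|G(p)-G(r)\|\big).
\label{eq:break}
\end{equation}
This gives (a). Part (b) holds because the sets $\{G_i>\theta\}$ are nested for fixed $i$.
\end{proof}

The next lemma is a martingale form of the entropy argument in \cite{Regev}. We need the version in which the worst-case norm $M$ enters only through a logarithm.

\begin{lemma}
\label{lem:entropy}
Let $w$ be a random vector in $\R^k$ on a finite probability space, with $\|w\|\le M$ and $\E\|w\|\le\mu$, where $0<\mu\le M$. Let $w_0,w_1,\dots$ be its conditional expectations along a filtration. Then
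\[
\sum_{j\ge1}\big(\E\|w_j-w_{j-1}\|\big)^2\le2\mu^2\ln\frac{(2k+1)M}{\mu}.
\]
\end{lemma}

\begin{proof}
Let $v=\mu^{-1}(w^+,w^-,\mu-\E\|w\|)\in\R^{2k+1}$, where $w^\pm$ are the positive and negative parts, and let $v_j$ be its conditional expectations. Each $v_j$ is nonnegative and has $\E\|v_j\|=1$. It is thus a probability density on the product of the probability space with $\{1,\dots,2k+1\}$.

Put $\Phi_j=\E\sum_iv_{j,i}\ln v_{j,i}$. All entries are at most $M/\mu$, so $\Phi_j\le\ln(M/\mu)$. Jensen's inequality gives $\Phi_0\ge-\ln(2k+1)$. By the martingale property and Pinsker's inequality,
\[
\Phi_j-\Phi_{j-1}=\E\sum_iv_{j,i}\ln\frac{v_{j,i}}{v_{j-1,i}}\ge\frac12\big(\E\|v_j-v_{j-1}\|\big)^2\ge\frac1{2\mu^2}\big(\E\|w_j-w_{j-1}\|\big)^2.
\]
Summing over $j$ proves the lemma.
\end{proof}

We shall apply the lemma to $w=g(t+1)-g(t)$, where $g$ is a random curve and $t$ is an independent uniform element of $[0,2^a)$ for some $a$. The filtration reveals $g$ first, and then the binary digits of $t$, starting from the most significant. Suppose that $t$ is known to lie in $[u-r,u+r)$, where $r$ is a power of two and $u$ is an odd multiple of $r$. Revealing the digit of weight $r$ then changes the conditional expectation by a vector of norm
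\begin{equation}
\frac{\|g(u-r)-2g(u)+g(u+r)\|}{2r}.
\label{eq:increment}
\end{equation}

\subsection{Improving by any constant factor}

\spara{Stacked sheets.} Let $\gamma=1-\eps$. Let $L$ be the least power of two with $L\ge2+2/\gamma$, and put $\lambda=2(L-1)/(L-2)$. Then
\begin{equation}
L\le8/\gamma,\qquad\lambda\le3,\qquad2-\eps\lambda\ge\gamma.
\label{eq:params}
\end{equation}
Fix $m\ge1$. The \emph{scales} are $1,L,\dots,L^{m-1}$, and $Z$ is the set of their $2^m$ subset sums. Let $N$ be the least power of two with $N\ge112L^{m-1}/(\gamma\delta)$. Writing $\oplus$ for bitwise exclusive or, define
\[
B=\{0,\dots,N\}^2\times\lambda Z,\qquad F(x,y,\lambda z)=\mathbf 1_{\{t\oplus z\,:\,t\in[0,x+y)\}}\in\R^{2N}.
\]
The points with a given $z$ form a \emph{sheet}, and we write $G^z(x,y)=G(x,y,\lambda z)$.

The map $F$ is clearly $1$-Lipschitz on each sheet. Now let $z\ne z'$, and let $r$ be the largest scale at which they differ. The map $t\mapsto t\oplus z\oplus z'$ permutes each aligned block of $2r$ integers, and $[0,x+y)$ consists of full blocks and at most one partial block. So at the same $(x,y)$ the values of $F$ on the two sheets differ by at most $2r$. Also $\lambda|z-z'|\ge\lambda r(1-\frac1{L-1})=2r$. Hence $F$ is $1$-Lipschitz on $B$.

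The distance between two sheets oscillates. Let $r$ be a scale, $z'=z\oplus r$, and $D=G^z-G^{z'}$. The values of $F$ on the two sheets agree when $x+y\equiv0\pmod{2r}$, and they are $2r$ apart when $x+y\equiv r\pmod{2r}$. By \eqref{eq:G},
\begin{equation}
\begin{aligned}
\|D(x,y)\|&\le r\lambda(1+\eps\delta)&&\text{if }x+y\equiv0\pmod{2r},\\
\|D(x,y)\|&\ge r(\lambda+2\delta)&&\text{if }x+y\equiv r\pmod{2r}.
\end{aligned}
\label{eq:osc}
\end{equation}
By \eqref{eq:params}, the second bound exceeds the first by at least $\gamma\delta r$.

\begin{theorem}
\label{thm:threshold}
Let $0<\eps<1$ and $0<\delta\le1$, and put
\[
\alpha(\eps)=\frac{2^{-21}(1-\eps)^2}{\ln(2/(1-\eps))}.
\]
For every $n\ge n_0(\eps,\delta)$ the following hold.

(a) There is a $(2,\delta)$-flat set of $n$ points on which every map into $\ell_1^k$ of distortion $\eps\delta$ has $k\ge n^{\delta^2\alpha(\eps)}$.

(b) There is a $(3,\delta)$-flat set of $n$ points on which every map into $\ell_1^k$ of distortion $\eps\delta$ has $k\ge n^{\alpha(\eps)}$.
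\end{theorem}

\begin{proof}
Take the largest $m$ for which $|B|=(N+1)^22^m\le n$. As $n\to\infty$ with $\eps,\delta$ fixed,
\begin{equation}
m=(1-o(1))\frac{\ln n}{\ln(2L^2)}\ge(1-o(1))\frac{\ln n}{7\ln(2/\gamma)}.
\label{eq:m}
\end{equation}

\emph{Part (a).} Keep only the points with $y=0$, and delete that coordinate. If $r$ is a scale and $u<N$ is an odd multiple of $r$, then \eqref{eq:osc} gives
\[
\|D(u-r,0)-2D(u,0)+D(u+r,0)\|\ge2\gamma\delta r.
\]
So the corresponding second difference of $G^z$ has norm at least $\gamma\delta r$ on average over $z\in Z$. Take $g=G^z(\cdot,0)$ with $z$ uniform, and $t$ uniform in $[0,N)$. By \eqref{eq:increment}, each of the $m$ scales contributes an increment of expected norm at least $\gamma\delta/2$. Lemma~\ref{lem:entropy} with $\mu=M=4$ gives $\ln(2k+1)\ge\gamma^2\delta^2m/128$. With \eqref{eq:m}, this proves (a).

\emph{Part (b).} We find curves that have average speed $O(\delta)$ and still carry the oscillation.

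\emph{Step 1: splitting the coordinates.} Let $\SW,\SE,\NW,\NE$ be the corners $(0,0)$, $(N,0)$, $(0,N)$, $(N,N)$ of the sheet $z=0$. Let $X$ be the set of coordinates that have a cut splitting the corners as $\{\SW,\NW\}\,|\,\{\SE,\NE\}$, and let $Y$ be its complement. A subscript $X$ or $Y$ on a vector means that the other coordinates are set to zero. A \emph{row} is the set of $N+1$ points with given $y,z$, and a \emph{column} is the set with given $x,z$. We claim that
\begin{equation}
\text{$G_Y$ has length at most $21\delta N$ along each row, and so does $G_X$ along each column.}
\label{eq:split}
\end{equation}
Here length means the sum of the norms of the unit steps.

Lemma~\ref{lem:cuts}(a) applies to $d(p,q)=\|p-q\|$ with $\beta=3\delta$, and $B$ has $d$-diameter at most $3N$. Let $p$ and $q$ be the left and right ends of a row. The triples $(q,p,\SW)$, $(q,p,\NW)$, $(p,q,\SE)$, $(p,q,\NE)$ are $d$-geodesic, so the cuts that break one of them have measure at most $18\delta N$. Every other cut separating $p$ from $q$ splits the corners as above. Hence $\|G_X(p)-G_X(q)\|\ge N-18\delta N$. Since $G$ has length at most $(1+3\delta)N$ along the row, the claim follows for rows. For a column, the same argument produces the split $\{\SW,\SE\}\,|\,\{\NW,\NE\}$. Such cuts have their coordinates in $Y$ by Lemma~\ref{lem:cuts}(b). This proves \eqref{eq:split}.

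\emph{Step 2: locating the oscillation.} Fix a scale $r$. A \emph{peak} is a point of $\{r,\dots,N-r\}^2$ with $x+y\equiv r\pmod{2r}$. A \emph{valley} is a point of $\{0,\dots,N\}^2$ with $x+y\equiv0\pmod{2r}$. There are at least $(N-2r)^2/(2r)$ peaks and at most $(N+2r)^2/(2r)$ valleys. For a peak $p$ put
\[
\sigma_z(p)=\|G^z_Y(p-re_1)-2G^z_Y(p)+G^z_Y(p+re_1)\|+\|G^z_X(p-re_2)-2G^z_X(p)+G^z_X(p+re_2)\|.
\]
With $z'=z\oplus r$ and $D=G^z-G^{z'}$, the triangle inequality gives
\[
2\|D(p)\|\le\sum_{\pm}\|D_Y(p\pm re_1)\|+\sum_\pm\|D_X(p\pm re_2)\|+\sigma_z(p)+\sigma_{z'}(p).
\]
Sum this over all peaks. The four neighbors of a peak are valleys, and each valley $q$ contributes at most $2\|D_Y(q)\|+2\|D_X(q)\|=2\|D(q)\|$ to the right side. Put $\kappa=2r/N\le\gamma\delta/56$. Using \eqref{eq:osc} and $\lambda\le3$, we obtain
\[
\sum_p\big(\sigma_z(p)+\sigma_{z'}(p)\big)\ge N^2\big[(1-\kappa)^2(\lambda+2\delta)-(1+\kappa)^2\lambda(1+\eps\delta)\big]\ge N^2(\gamma\delta-28\kappa)\ge\frac{\gamma\delta N^2}2.
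\]
Consequently
\begin{equation}
\sum_{z\in Z}\sum_p\sigma_z(p)\ge\frac{\gamma\delta N^2|Z|}4.
\label{eq:sigma}
\end{equation}

\emph{Step 3: entropy.} Choose one of the $2(N+1)|Z|$ rows and columns uniformly at random. Let $g$ be the restriction to it of $G_Y$ if it is a row, and of $G_X$ if it is a column. Parametrize $g$ by $u=x+y$, and extend it to $0\le u\le2N$ by keeping it constant beyond its two ends. Let $t$ be uniform in $[0,2N)$ and put $w=g(t+1)-g(t)$. Then $\|w\|\le4$, and $\E\|w\|\le11\delta$ by \eqref{eq:split}.

A given line together with a given block of $2r$ values of $t$ has probability $r/(2N(N+1)|Z|)$. Each peak of each sheet is the center of one block in its row and one block in its column. By \eqref{eq:increment} and \eqref{eq:sigma}, the increment at the digit of weight $r$ has expected norm at least
\[
\frac1{4N(N+1)|Z|}\sum_{z}\sum_p\sigma_z(p)\ge\frac{\gamma\delta}{32}.
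\]
This holds for each of the $m$ scales. Lemma~\ref{lem:entropy} with $\mu=11\delta$ and $M=11$ yields
\[
m\Big(\frac{\gamma\delta}{32}\Big)^2\le242\,\delta^2\ln\frac{2k+1}\delta.
\]
The factors $\delta^2$ cancel, so $2k+1\ge\delta\exp(2^{-18}\gamma^2m)$. With \eqref{eq:m}, this proves (b).
\end{proof}

\subsection{Improving by a large factor}

\spara{One sheet with apexes.} For small $\eps$ a single sheet, with some isolated points above it, gives a much larger exponent. Let $N=2^m$ with $m\geq 1$, and write $u=x+y$. The set $B$ consists of the following points, where $x,y$ range over $\{-3N,\dots,3N\}$, and $F$ takes values in $\R^{[0,N)}$.
\begin{itemize}
\item The \emph{plane points} $(x,y,0)$, which we write as $(x,y)$. Here $F$ is the indicator of $\{t\in[0,N):t<u\}$.
\item The \emph{apexes} $(x,y,3h)$, for $h\in\{1,2,4,\dots,N/2\}$ and $u\in\{2h,4h,6h,\dots,N\}$. Here $F$ is the indicator of $[0,u)\setminus[u-2h,u-h)$.
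\end{itemize}
Thus $|B|\le(6N+1)^2+(6N+1)(N-1)\le49N^2$.

The map $F$ is $1$-Lipschitz on the plane, and its value at an apex differs by $h$ from its value at the plane point below. This settles pairs consisting of an apex and a plane point. It also settles pairs of apexes with $h>h'$, because $h+h'\le3(h-h')$. For two apexes with the same $h$, the values of $F$ are exactly $|u-u'|$ apart. So $F$ is $1$-Lipschitz.

\spara{Windows.} A \emph{window} is given by $h\in\{1,2,4,\dots,N/2\}$, a multiple $a\in[0,N)$ of $2h$, and a multiple $y_0\in[0,N)$ of $h$. It consists of the plane points with
\[
a\le u\le a+2h,\qquad y_0-h\le y\le y_0+2h.
\]
For $b\in\{0,1\}$, a \emph{$b$-crossing} is a pair $(p,q)$ in the window such that $u(p)=a+bh$ and either $q=p+he_1$ (\emph{horizontal}) or $q=p+he_2$ (\emph{vertical}).

We attach eight points of $B$ to the window. Three of them are
\[
R_i=(a-y_0+(3+i)h,\ y_0-3h),\qquad i=0,1,2.
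\]
They satisfy $u(R_i)=a+ih$ and lie weakly to the right of and below every point of the window. The fourth is the apex $A$ at height $3h$ above $R_2$. The last four are the corners $\SW,\SE,\NW,\NE$ of the rectangle
\[
a-y_0-2h\le x\le a-y_0+5h,\qquad y_0-3h\le y\le y_0+2h,
\]
which contains the window and the $R_i$. The window and these eight points together have $\rho$-diameter at most $30h$. Relative to the window, a cut has
\[
\begin{array}{ll}
\text{type $\mathsf x$ if it splits }\{\SW,\NW\}\,|\,\{\SE,\NE\},\quad&\text{type $0$ if it splits }\{R_0,A\}\,|\,\{R_1,R_2\},\\[2pt]
\text{type $\mathsf y$ if it splits }\{\SW,\SE\}\,|\,\{\NW,\NE\},&\text{type $1$ if it splits }\{R_0,R_1\}\,|\,\{R_2,A\}.
\end{array}
\]
Let $K_{\mathsf x},K_{\mathsf y},K_0,K_1$ be the sets of coordinates that have a cut of the respective type. Lemma~\ref{lem:cuts}(b) gives
\begin{equation}
K_{\mathsf x}\cap K_{\mathsf y}=\emptyset,\qquad K_0\cap K_1=\emptyset.
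\label{eq:disjoint}
\end{equation}

\begin{lemma}
\label{lem:local}
Let $(p,q)$ be a $b$-crossing. Apart from a set of measure at most $105\eta h$, every cut separating $p$ from $q$ has type $b$ or $\mathsf x$ if the crossing is horizontal, and type $b$ or $\mathsf y$ if it is vertical. This requires \eqref{eq:G} only on $p$, $q$ and the eight attached points.
\end{lemma}

\begin{proof}
For a given crossing we use seven triples, all of them $\rho$-geodesic. For plane points this is checked by noting that each of $x,y,u$ is monotone along the triple. By Lemma~\ref{lem:cuts}(a), the cuts that break one of the seven have measure at most $7\cdot15\eta h$. Take any other cut that separates $p$ from $q$. Call the side of $p$ \emph{low} and the side of $q$ \emph{high}. Recall that $u(p)=u(R_b)$ and $u(q)=u(R_{b+1})$.

The triples $(q,p,\SW)$ and $(p,q,\NE)$ show that $\SW$ is low and $\NE$ is high.

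Suppose that the crossing is horizontal. The triple $(p,q,R_{b+1})$ shows that $R_{b+1}$ is high. If $R_b$ is also high, then $(p,R_b,\SE)$ and $(R_b,p,\NW)$ show that $\SE$ is high and $\NW$ is low. The cut then has type $\mathsf x$.

Suppose that the crossing is vertical. The triple $(q,p,R_b)$ shows that $R_b$ is low. If $R_{b+1}$ is also low, then $(q,R_{b+1},\SE)$ and $(R_{b+1},q,\NW)$ show that $\SE$ is low and $\NW$ is high. The cut then has type $\mathsf y$.

In both cases it remains to treat a cut with $R_b$ low and $R_{b+1}$ high. On the blocks $[a,a+h)$ and $[a+h,a+2h)$, the values of $F$ at $R_0,R_1,R_2,A$ are $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$ respectively, and elsewhere they agree.

If $b=0$, then $F(q)=F(R_1)$, and every coordinate is monotone along $(q,R_0,A)$. This triple shows that $A$ is low, and $(R_0,R_1,R_2)$ shows that $R_2$ is high. So the cut has type $0$.

If $b=1$, then $F(p)=F(R_1)$, and every coordinate is monotone along $(p,R_2,A)$. This triple shows that $A$ is high, and $(R_2,R_1,R_0)$ shows that $R_0$ is low. So the cut has type $1$.
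\end{proof}

Informally, a coordinate that moves along both a horizontal and a vertical crossing must reveal $b$. The next theorem applies this at all scales at once. Let $H_2$ denote the binary entropy function, in bits.

\begin{theorem}
\label{thm:ambient}
Let $0<\delta\le1$ and let $N\ge2$ be a power of two. There is a $(3,\delta)$-flat set of at most $49N^2$ points in $\ell_1^{N+3}$ such that, for every $\eps\le10^{-3}$, every map of it into $\ell_1^k$ with distortion $\eps\delta$ has
\[
k\ge N^{1-H_2(330\eps)}.
\]
\end{theorem}

\begin{proof}
For a plane point $p$ with $u,y\in[0,N)$, let
\[
\partial_1(p)=G(p+e_1)-G(p),\qquad\partial_2(p)=G(p+e_2)-G(p),\qquad c_i(p)=\min\{|\partial_1(p)_i|,|\partial_2(p)_i|\}.
\]
Both steps have $\rho$-length $1+\delta$, and $\rho(p+e_1,p+e_2)=2$. Therefore
\begin{equation}
\|c(p)\|\ge\tfrac12\big(\|\partial_1(p)\|+\|\partial_2(p)\|-\|\partial_1(p)-\partial_2(p)\|\big)\ge\delta-\eta.
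\label{eq:mass}
\end{equation}
Choose $u$ and $y$ independently and uniformly in $[0,N)$, and let $p=(u-y,y)$. Then choose a coordinate $I$ with $\Pr(I=i\mid p)=c_i(p)/\|c(p)\|$. We show that $I$ and $y$ nearly determine $u$.

Fix a window $(h,a,y_0)$ and $b\in\{0,1\}$. Let $Q_b$ be the set of the $h^2$ plane points with $u\in[a+bh,a+(b+1)h)$ and $y\in[y_0,y_0+h)$. The horizontal unit steps from points of $Q_b$ lie on the segments of $h$ horizontal $b$-crossings. The vertical unit steps lie on the segments of fewer than $2h$ vertical $b$-crossings.

Along a crossing, $G$ has length at most $(1+\eta)(1+\delta)h$. For a horizontal crossing, Lemma~\ref{lem:local} shows that the coordinates in $K_b\cup K_{\mathsf x}$ account for at least $(1+\delta)h-105\eta h$ of this length. The other coordinates account for at most $107\eta h$. The same holds for a vertical crossing with $K_b\cup K_{\mathsf y}$. By \eqref{eq:disjoint}, a coordinate outside $K_b$ lies outside at least one of these two unions. Hence
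\[
\sum_{p\in Q_b}\sum_{i\notin K_b}c_i(p)\le\sum_{p\in Q_b}\Big(\sum_{i\notin K_b\cup K_{\mathsf x}}|\partial_1(p)_i|+\sum_{i\notin K_b\cup K_{\mathsf y}}|\partial_2(p)_i|\Big)\le321\eta h^2.
\]
Together with \eqref{eq:mass}, this gives
\[
\Pr(I\notin K_b\mid p\in Q_b)\le\frac{321\eta}{\delta-\eta}\le330\eps.
\]

Now consider the binary digit of $u$ of weight $h$. The value of $y$ and the more significant digits of $u$ determine the window $(h,a,y_0)$ with $p\in Q_0\cup Q_1$, and the digit is the $b$ with $p\in Q_b$. Guess that it is $1$ exactly when $I\in K_1$. Since $K_0\cap K_1=\emptyset$, the guess is wrong with probability at most $330\eps<1/2$. Fano's inequality and the chain rule give $H(u\mid y,I)\le mH_2(330\eps)$, where $H$ is Shannon entropy in bits. Finally,
\[
m=H(u\mid y)\le H(I)+H(u\mid y,I)\le\log_2k+mH_2(330\eps).
\]
\end{proof}

The set embeds isometrically in $N+3$ dimensions, so the exponent of $N$ is asymptotically optimal as $\eps\to0$. In terms of the number of points, the theorem gives $k\ge n^{1/2-O(\eps\log(1/\eps))}$ for fixed $\eps\le10^{-3}$ and large $n$.

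\spara{A linear bound.} When $\eps$ is of order $1/\log n$, the errors from different scales may simply be added. Most of the sheet can then be discarded.

\begin{theorem}
\label{thm:linear}
For every $0<\delta\le1$ and $n\ge28$ there is a $(3,\delta)$-flat set of $n$ points on which every map into $\ell_1^k$ of distortion $\delta/(500\log_2n)$ has $k\ge n/112$.
\end{theorem}

\begin{proof}
Let $N=2^m$ be the largest power of two with $14N\le n$, and let $\eps=1/(500\log_2n)$, so that $\eps m\le1/500$. For each dyadic interval $J=[a,a+2h)\subseteq[0,N)$ with $h\ge1$, keep the eight points attached to the window $(h,a,0)$ and the six points
\[
(a,0),\quad(a+h,0),\quad(a+2h,0),\quad(a,h),\quad(a+h,h),\quad(a,2h).
\]
This leaves at most $14N$ points.

For a dyadic interval $J=[a,a+\ell)$, let $U_J$ be the set of cuts that separate $(a,0)$ from both $(a+\ell,0)$ and $(a,\ell)$. By \eqref{eq:break}, its measure lies between $(\delta-\eta)\ell$ and $(\delta+2\eta)\ell$.

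Let $J=[a,a+2h)$ have halves $J_0$ and $J_1$. We claim that, apart from a set of measure at most $212\eta|J|$, every cut in $U_J$ belongs to some $U_{J_b}$ and has type $b$ in the window of $J$. First discard the cuts that break one of the geodesic triples
\[
\big((a+h,0),(a,h),(a,2h)\big),\qquad\big((a+2h,0),(a+h,h),(a,2h)\big).
\]
They have measure at most $4\eta h$. Take a remaining cut in $U_J$. If it separates $(a+h,0)$ from $(a,0)$, then the first triple puts it in $U_{J_0}$. Otherwise the second triple puts it in $U_{J_1}$.

A cut in $U_{J_b}$ separates the ends of a horizontal and of a vertical $b$-crossing. Discard the exceptional sets of Lemma~\ref{lem:local} for these four crossings, two for each $b$. They have measure at most $420\eta h$. No cut has both types $\mathsf x$ and $\mathsf y$, so a remaining cut in $U_{J_b}$ has type $b$. This proves the claim.

Remove the exceptional sets of all $J$ from $U_{[0,N)}$. What is left has measure at least
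\[
(\delta-\eta)N-212\eta Nm\ge\delta N/2.
\]
By the claim, each remaining cut follows a path from $[0,N)$ down to an interval $J$ of length one, and it belongs to that $U_J$. Each such $U_J$ has measure at most $2\delta$, so at least $N/4$ intervals of length one are reached. Two cuts that reach different intervals have types $0$ and $1$ in the window where their paths separate. By \eqref{eq:disjoint} they have different coordinates. Thus $k\ge N/4\ge n/112$.
\end{proof}

By \cite{NR}, $O(\delta^{-2}n\log^2n)$ dimensions give this distortion for every $n$-point subset of $\ell_1$. For fixed $\delta$, flatness therefore saves at most a factor $O(\log^2n)$ in the worst case at this distortion.

\section{Padding One Coordinate}
\label{sec:line}

The constructions above place points off a line in order to constrain the image of that line. For $s=1$ there is no room to do so, and padding works. The \emph{aspect ratio} of a set is its largest distance divided by its smallest nonzero distance.

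\begin{theorem}
\label{thm:line}
Let $T\subset\ell_1$ be a finite $(1,\delta)$-flat set of aspect ratio $\Delta$, where $0<\delta\le1$, and let $0<\eps<1$. One can append at most $C(\eps)(\log_2 2\Delta)^{32/\eps}$ coordinates, not necessarily linear, to the first coordinate and obtain a map of distortion $\eps\delta$.
\end{theorem}

\begin{proof}
Write $T$ as the graph of $\delta F$ over $B\subset\R$. Scale and translate so that the smallest gap of $B$ is $1$ and $B\subset[0,2\Delta]$. Let $K$ be an odd integer with $30/\eps\le K\le32/\eps$. We construct $\Psi$ such that, for $x<y$ in $B$,
\begin{equation}
-\frac{13}K(y-x)\le\|\Psi(x)-\Psi(y)\|-\|F(x)-F(y)\|\le\frac2K(y-x).
\label{eq:psi}
\end{equation}
The map $x\mapsto(x,\delta\Psi(x))$ then has distortion $15\delta/(K-13\delta)\le\eps\delta$.

\emph{Step 1: markers.} For each cut of $F$, and each pair of consecutive points of $B$ that it separates, put a marker uniformly at random in the middle third of the gap. This gives a finite measure $\pi$ on nonempty finite sets $E\subset\R$. The markers of each set are at least $2/3$ apart, and
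\begin{equation}
\|F(x)-F(y)\|=\pi\{E:|E\cap(x,y)|\text{ is odd}\},\qquad\int|E\cap J|\,d\pi\le3\,\mathrm{length}(J)
\label{eq:markers}
\end{equation}
for every real interval $J$. If the ends of $J$ are in $B$, the factor $3$ can be dropped.

Divide each $E$ into runs of at most $K$ consecutive markers, ending a run at every marker whose rank lies in a uniformly random residue class modulo $K$. Let $\pi'$ be the resulting measure on runs, and let $d'(x,y)=\pi'\{E:|E\cap(x,y)|\text{ is odd}\}$. The second bound in \eqref{eq:markers} also holds for $\pi'$. If $j$ divisions fall between markers inside $(x,y)$, then the number of runs meeting $(x,y)$ an odd number of times exceeds the parity of $|E\cap(x,y)|$ by between $0$ and $2j$. The expectation of $j$ is at most $|E\cap(x,y)|/K$. Hence
\begin{equation}
0\le d'(x,y)-\|F(x)-F(y)\|\le2(y-x)/K.
\label{eq:chop}
\end{equation}

\emph{Step 2: colors.} Let $M$ and $w$ be the least integers with $2^M\ge4K\Delta$ and $2^w\ge2K^2$. We carry out the following construction $K$ times, once for each shift of $B$ and the markers by $2^Mi/K$, $0\le i<K$. A \emph{cell of level $\ell$} is a half-open dyadic real interval of length $2^\ell$.

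For a run $E=\{t_1<\dots<t_a\}$, let $\ell_i\in\{0,\dots,M+1\}$ be the level of the smallest cell containing $t_i$ and $t_{i+1}$. The \emph{color} of $E$ records $a$, all the $\ell_i$, and, for all $i$ and $j$, the binary digits of $t_j$ of weights $2^{\ell_i-w},\dots,2^{\ell_i+w}$. There are at most $K(M+2)^K2^{K^2(2w+1)}$ colors.

Let $g_E(x)\in\{0,1\}$ be the parity of the number of markers of $E$ to the left of $x$. For each shift and each color, $\Psi$ has the coordinate
\[
\frac1K\int_{E\text{ of that color}}g_E(x)\,d\pi'(E).
\]
The number of coordinates is as stated. Also $\|\Psi(x)-\Psi(y)\|\le d'(x,y)$, which gives the upper bound in \eqref{eq:psi}.

\emph{Step 3: little cancellation within a color.} Fix $x<y$, and let $\ell\le M$ satisfy $K(y-x)<2^\ell\le2K(y-x)$. Since $K$ is odd, the shifts run through all multiples of $2^\ell/K$ modulo $2^\ell$. So for all but at most one shift, $x$ and $y$ lie in a common cell $Q$ of level $\ell$. Fix such a shift. The \emph{subcells} of $Q$ are its cells of level $\ell-w$, and they have length at most $(y-x)/K$. Call a run \emph{exceptional} if it meets the subcell of $x$ or the subcell of $y$. The exceptional runs have measure at most $6(y-x)/K$.

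Let $E=\{t_j\}$ and $E'=\{t'_j\}$ be nonexceptional runs of the same color that both meet $(x,y)$. We claim that $g_E$ and $g_{E'}$ agree at $x$ and at $y$.

Suppose that $t_i\in Q$ and $t'_j\in Q$ with $i\ne j$. The smallest cell containing $t_i$ and $t_j$ has a level $\ell^*$ that is one of the recorded levels, and the digits of weight $2^{\ell^*-1}$ of $t_i$ and $t_j$ differ. If $\ell^*>\ell$, then this digit is the same for $t_i$ and $t'_j$, since both lie in $Q$. It is also the same for $t'_j$ and $t_j$, since the color records it. This is a contradiction. Hence $\ell^*\le\ell$, and $t_j,t'_i\in Q$. It follows that the markers of $E$ and of $E'$ in $Q$ have the same set of indices.

Whether these markers lie in a single subcell is determined by the color. If they do, then in both runs they all lie in $(x,y)$, and the claim holds. If they do not, then some recorded level lies in $(\ell-w,\ell]$. The color then records all digits of weights $2^{\ell-w},\dots,2^{\ell-1}$. Corresponding markers in $Q$ thus lie in the same subcell, and the claim holds again.

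Within a color, therefore, the nonzero values of $g_E(y)-g_E(x)$ on nonexceptional runs all have the same sign. Summing over the colors and over $K-1$ shifts gives
\[
\|\Psi(x)-\Psi(y)\|\ge\Big(1-\frac1K\Big)\Big(d'(x,y)-\frac{12(y-x)}K\Big).
\]
With \eqref{eq:chop} and $\|F(x)-F(y)\|\le y-x$, this is the lower bound in \eqref{eq:psi}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

\spara{Summary.} The guarantee behind ADAGIO does not extend to $\ell_1$. Three coordinates may preserve every distance to any prescribed accuracy, and yet reducing the error by a given constant factor may require polynomially many dimensions, with an exponent that does not depend on the accuracy. Reducing it by a logarithmic factor may require linearly many.

\spara{Open Problems.} For small fixed $\eps$, Theorem~\ref{thm:ambient} gives an exponent of $n$ close to $1/2$. We do not know whether $1/2$ is optimal for $(3,\delta)$-flat sets as $\delta\to0$. For $s=2$, we do not know whether the exponent must vanish with $\delta$. For $s=1$, can the dependence on the aspect ratio in Theorem~\ref{thm:line} be removed?

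\begin{thebibliography}{99}

\bibitem{ACNN} A.~Andoni, M.~Charikar, O.~Neiman, and H.~L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. In \emph{FOCS}, 2011.

\bibitem{BGN} Y.~Bartal, L.-A. Gottlieb, and O.~Neiman. On the impossibility of dimension reduction for doubling subsets of $\ell_p$. \emph{SIAM J. Discrete Math.}, 29(3):1207--1222, 2015.

\bibitem{BT} J.~B{\l}asiok and C.~E. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. arXiv:1609.05388, 2016.

\bibitem{BC} B.~Brinkman and M.~Charikar. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM}, 52(5):766--788, 2005.

\bibitem{CK} J.~Cheeger and B.~Kleiner. Metric differentiation, monotonicity and maps to $L^1$. \emph{Invent. Math.}, 182:335--370, 2010.

\bibitem{NuMax} C.~Hegde, A.~C. Sankaranarayanan, W.~Yin, and R.~G. Baraniuk. NuMax: A convex approach for learning near-isometric linear embeddings. \emph{IEEE Trans. Signal Process.}, 63(22), 2015.

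\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson--Lindenstrauss lemma. arXiv:2608.13782, 2026.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS}, 2017.

\bibitem{LMN} J.~R. Lee, M.~Mendel, and A.~Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. \emph{European J. Combin.}, 26(8), 2005.

\bibitem{LeeNaor} J.~R. Lee and A.~Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. \emph{Geom. Funct. Anal.}, 14(4):745--747, 2004.

\bibitem{LR} J.~R. Lee and P.~Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.}, 43(2), 2010.

\bibitem{NR} I.~Newman and Y.~Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. \emph{SIAM J. Comput.}, 42(3), 2013.

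\bibitem{OpenAI} OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.

\bibitem{Regev} O.~Regev. Entropy-based bounds on dimension reduction in $L_1$. \emph{Israel J. Math.}, 195, 2013. arXiv:1108.1283.

\end{thebibliography}

\end{document}
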